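# Finite-time desynchronization in populations of renewal-type spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dimensional firing-rate models for renewal neurons are built on the roots of $P_L(\lambda)=1$, where $P_L$ is the analytically continued Laplace transform of the interspike interval (ISI) density. For regularly firing neurons, these eigenvalues describe the slowly decaying ringing of a synchronized population. Here, we ask whether the ringing can instead stop completely after a finite time, and how early. We consider uncoupled neurons at constant input. We prove that every ISI density with $k$ finite moments is arbitrarily close to one whose population activity is exactly constant after a finite time, from every initial state. The new density has the same first $k$ moments, respects the same absolute refractory period, and has no nonzero eigenvalue. In the same way, any finite, conjugation-symmetric set of stable eigenvalues and their amplitudes can be prescribed. For rate $r$ and a coefficient of variation of at most $\varepsilon\to0$, the shortest possible desynchronization time is $[4\ln(1/\varepsilon)+3\ln\ln(1/\varepsilon)+O(1)]/(2\pi^2r\varepsilon^2)$. A fixed upper bound on the kurtosis, larger than 3, raises the coefficients 4 and 3 to 10 and 4. The corresponding law is obtained for absolute moments of every integer order.

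## I. Introduction

A population of neurons that has been synchronized by a stimulus typically returns to its stationary state through damped oscillations. Spectral firing-rate (FR) models reproduce this ringing by keeping the slowest eigenmodes of a population density equation [1–3]. Pietras, Gallice and Schwalger [4] extended this approach from integrate-and-fire neurons to general renewal neurons, where the eigenvalues are the roots of $P_L(\lambda)=1$. For a Gaussian approximation of the interspike interval (ISI) density with rate $r$ and small coefficient of variation (CV), they obtained $\lambda_1\approx2\pi ir-2\pi^2rC_V^2$, which explains an empirical rule of Ref. [3]. They also found that $\lambda_1$ depends on the model at fixed rate and CV, and asked whether further statistics, such as the skewness, constrain it. For integrate-and-fire neurons, the spectral theory has since been developed further [5] and put on a rigorous basis [6].

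A more basic question is whether a regular neuron must have an eigenvalue at all. The most drastic way for it to have none is that the ringing ends exactly after a finite time. Can this happen, and if so, how soon?

The same characteristic equation is classical in demography, where its first complex root is also approximated by cumulants [7]. Feller [8] pointed out that an expansion in the roots is not valid in general. Leadbetter [9] and Stone [10] related root-free regions to exponential convergence. Convergence in finite time is known for certain discrete-time Markov chains [11].

The closest result that we know is due to Costin and Lebowitz [12]. They showed that an activity that vanishes up to a time $\Delta$ and equals $r$ afterwards belongs to a renewal process if and only if $r\Delta\le1/e$. These processes are rather irregular, with $C_V\ge0.514$. The obstacle to more regular examples is positivity: any proposed activity determines a formal ISI density, but this density may take negative values. Kaluza's sufficient condition for positivity [13] requires log-convexity and thus excludes oscillations (see Ref. [14] for a recent treatment of the inverse problem in discrete time).

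In this paper, we reduce positivity to two linear inequalities that tolerate oscillations. For uncoupled neurons at constant input, we obtain two results. First, neurons that desynchronize in finite time are dense, even when finitely many moments are held fixed. The same is true of neurons with any prescribed finite set of stable eigenvalues that is closed under conjugation. Within the class of all renewal neurons, the question of Ref. [4] therefore has a negative answer. Second, in the limit of small CV, we determine the shortest possible desynchronization time up to a bounded number of damping times.

We proceed as follows. Section II introduces the model and the desynchronization time. In Sec. III, we construct neurons from their population activity and prescribe their eigenvalues. Section IV gives matching lower and upper bounds for regular neurons, and Sec. V discusses the consequences for FR models. The proofs are completed in Appendices A–D.

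## II. Renewal model at constant input

### A. Microscopic model and population activity

We consider an infinitely large population of uncoupled neurons. Their ISIs $X$ are independent, with density $P$, survival function $S$, hazard rate $\rho=P/S$ and finite mean $\langle X\rangle=1/r$. All functions of time vanish for $t<0$, and relations between densities, including suprema, are understood up to null sets. We write $f_L$ for the Laplace transform of $f$ and $f^{*n}$ for its convolution powers, with $f^{*0}=\delta$.

If all neurons fire at $t=0$, the population activity is $A=\sum_{n\ge1}P^{*n}$. It satisfies

$$A=P+P*A,\qquad 1+A_L=\frac1{1-P_L}.\tag{1}$$

Let $A(t|\tau)$ be the activity when all neurons start at an age $\tau$ with $S(\tau)>0$. Splitting Eq. (1) according to whether the first ISI is shorter than $\tau$ gives

$$S(\tau)A(t|\tau)=A(t+\tau)-\int_0^\tau P(x)A(t+\tau-x)\,dx.\tag{2}$$

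Any other initial state is a mixture of these.

### B. Eigenvalues and desynchronization time

As in Ref. [4], we call the roots of $P_L(\lambda)=1$ eigenvalues, where $P_L$ is continued analytically. Suppose that

$$A(t)=r+\sum_nF_ne^{\lambda_nt}\qquad\text{for }t>T.\tag{3}$$

Here the sum is finite, the $\lambda_n$ are distinct, $\operatorname{Re}\lambda_n<0$ and $F_n\ne0$. Then $1+A_L(s)$ differs from $r/s+\sum_nF_n/(s-\lambda_n)$ by an entire function. By Eq. (1), $P_L$ is meromorphic in the whole plane, the nonzero eigenvalues are exactly the $\lambda_n$, and $F_n=-1/P_L'(\lambda_n)$. Moreover, Eq. (2) yields for $t>T$

$$A(t|\tau)=r+\sum_nF_n\psi_n(\tau)e^{\lambda_nt},\qquad
\psi_n(\tau)=\frac{e^{\lambda_n\tau}}{S(\tau)}\Big[1-\int_0^\tau P(x)e^{-\lambda_nx}dx\Big].\tag{4}$$

The $\psi_n$ are the adjoint eigenfunctions of Ref. [4]. Thus, Eq. (3) makes a finite eigenmode expansion of the activity exact after time $T$, for every initial age.

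Our main interest is the empty sum. We define the *desynchronization time*

$$T_d=\inf\{T\ge0:\ A(t)=r\text{ for all }t>T\}.\tag{5}$$

If $T_d<\infty$, there is no nonzero eigenvalue, and by Eq. (4) the activity equals $r$ after time $T_d$ for every initial state. In particular, the response to a step of the input to the present level is complete after time $T_d$, whatever the earlier input was.

If the variance is finite as well, expanding Eq. (1) at $s=0$ gives $\int_0^{T_d}(A-r)\,dt=(C_V^2-1)/2$. Because $A\ge0$,

$$rT_d\ge\tfrac12(1-C_V^2).\tag{6}$$

### C. Poisson model with paralyzable dead time

A classical example is the counter used in Ref. [12]. Events arrive at a Poisson rate $\nu$, and an event causes a spike only if no event occurred during the preceding time $\Delta$. Then $A(t)=0$ for $t<\Delta$ and $A(t)=r=\nu e^{-\nu\Delta}$ for $t>\Delta$, so that

$$P_L(s)=\frac{re^{-s\Delta}}{s+re^{-s\Delta}},\qquad T_d=\Delta,\qquad C_V^2=1-2r\Delta.\tag{7}$$

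Since $r\Delta$ ranges over $[0,1/e]$, the bound (6) is attained for $\sqrt{1-2/e}\le C_V\le1$. We will see that it is far from sharp for small CV.

## III. Construction of renewal neurons from their population activity

### A. Two linear conditions for positivity

Let $V$ be a bounded trial activity that tends to a limit $\tilde r>0$. The Volterra equation

$$V=\tilde P+\tilde P*V\tag{8}$$

has a unique locally bounded solution $\tilde P$, which grows at most exponentially. If $\tilde P\ge0$, then $V=\sum_{n\ge1}\tilde P^{*n}$ and $1-\tilde P_L=1/(1+V_L)$ for all $s>0$. Letting $s\to0$ shows that $\tilde P$ is a probability density with mean $1/\tilde r$. Only positivity is therefore at issue.

For bounded integrable functions $B$ and $G$, define $w$ and $Z$ by

$$\delta-w=(\delta-B)*(\delta+V),\qquad Z=B-G-(\delta-G)*w.\tag{9}$$

For large $s$, we have $1-\tilde P_L=(1-B_L)/(1-w_L)$ and hence $\tilde P_L-G_L=Z_L/(1-w_L)$. Therefore,

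$$\tilde P=G+\sum_{n\ge0}Z*w^{*n}.\tag{10}$$

Consequently, *if $G$, $w$ and $Z$ are nonnegative, then $V$ is the activity of a renewal neuron.* The conditions $w\ge0$ and $Z\ge0$ are linear inequalities in $V$. If $B$ and $G$ have bounded support, they are also local in time.

### B. Cutting off the relaxation

Let $B$ be a bounded ISI density that vanishes outside $[0,K]$, with mean $m$ and activity $A_B$. We first damp $A_B$ at a small rate $\kappa$, which gives it a decreasing baseline. We then switch off the oscillations while the baseline levels out.

Choose $W\ge2K$, $T\ge5W$ and $0<\kappa\le1/(2T)$, and put $T_0=T-4W$. We use two cutoff functions:

- The ramp $h$ equals 1 up to $T_0$, decreases linearly to 0 at $T$, and vanishes afterwards.
- The twice continuously differentiable function $\eta$ equals 1 up to $T_0+W$, decreases to 0 at $T_0+2W$, and vanishes afterwards. A quintic interpolation gives $|\eta'|\le2/W$ and $|\eta''|\le6/W^2$.

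We set $G(t)=e^{-\kappa t}B(t)$ and

$$V=f+\eta D,\qquad f(t)=\frac1m\Big[1-\kappa\int_0^te^{-\kappa u}h(u)\,du\Big],\qquad D(t)=e^{-\kappa t}\Big[A_B(t)-\frac1m\Big].\tag{11}$$

This trial activity equals $e^{-\kappa t}A_B(t)$ up to $T_0$ and is constant after $T$.

**Lemma 1.** *Suppose that*

$$d:=\sup_{T-5W\le t\le T}|mA_B(t)-1|\le\frac{\kappa Wm^2}{160K^2}.\tag{12}$$

*Then $w\ge0$ and $Z\ge0$, and $V$ is the activity of an ISI density $\tilde P=G+R$ with $T_d\le T$ and mean in $[m,me^{\kappa T}]$. The function $R$ is nonnegative, vanishes on $[0,T_0]$, and satisfies*

$$\int t^jR(t)\,dt\le C_j\,\kappa m\,T^j,\qquad j=0,1,2,\dots,\tag{13}$$

*where $C_j$ depends only on $j$.*

The proof is given in Appendix A. The new neuron fires almost like the old one, except for rare pauses of length of order $T$. The neurons that return from a pause cancel the remaining oscillation exactly.

### C. Neurons with prescribed eigenvalues

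The pauses give the ISI density a slowly decaying positive tail. This tail can absorb any further late modification of the activity that decays faster, which leads to our first result (Appendix B).

**Theorem 1.** *Let $P$ be an ISI density with finite $k$th moment, $k\ge1$. Let $g$ be any real measurable function with $|g(t)|\le Ce^{-\sigma t}$ for some $C,\sigma>0$. There is an ISI density $\tilde P$, with activity $\tilde A$, such that*

1. *$\tilde A(t)=r+g(t)$ for all sufficiently large $t$;*
2. *the first $k$ moments of $\tilde P$ and $P$ are equal;*
3. *$\tilde P$ decays exponentially, and it vanishes on $[0,\Delta]$ if $P$ does.*

*The distance $\int(1+t^k)|\tilde P-P|\,dt$ can be made arbitrarily small.*

With $g=0$, we obtain finite-time desynchronization for every $C_V>0$, and also for every absolute refractory period with $r\Delta<1$. With $g=\sum_nF_ne^{\lambda_nt}$, Sec. II B shows that we obtain any finite, conjugation-symmetric set of stable eigenvalues and nonzero amplitudes. These prescribed roots lie in the region reached by analytic continuation. By Eq. (4), they are the exact exponents of the late-time activity.

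Hence no finite set of moments constrains the eigenvalues of a general renewal neuron. Neither does a finite recording. The distribution of a fixed number of ISIs is continuous in $P$ in total variation. A test of the hypothesis "there is no nonzero eigenvalue" therefore has power at most equal to its level against every alternative, as in the argument of Bahadur and Savage [15].

## IV. Desynchronization time for regularly firing neurons

Theorem 1 does not say how long one has to wait. To determine this, fix an integer $k\ge2$ and a number $M>\mu_k$, where $\mu_k$ is the $k$th absolute moment of the standard normal distribution. Let $\mathcal P_k(\varepsilon)$ be the set of ISI densities with rate $r$ and

$$C_V\le\varepsilon,\qquad\langle|rX-1|^k\rangle\le M\,C_V^k.\tag{14}$$

For $k=2$, the second condition is void. For $k=4$, it bounds the kurtosis. We abbreviate

$$\Gamma=2\pi^2r\varepsilon^2,\qquad\ell=\ln(1/\varepsilon),\qquad\Lambda_k=(3k-2)\,\ell+\max(k,3)\ln\ell.\tag{15}$$

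The rate $\Gamma$ is the damping rate $-\operatorname{Re}\lambda_1$ of the perfect integrate-and-fire neuron with $C_V=\varepsilon$ [4].

### A. A lower bound on the ringing

**Theorem 2.** *There are $b,\varepsilon_0>0$, depending only on $k$ and $M$, such that for $\varepsilon<\varepsilon_0$ every $P\in\mathcal P_k(\varepsilon)$ satisfies*

$$\sup_{t\le u\le t+1/(r\varepsilon)}|A(u)-r|\ge r\,e^{-\Gamma t}\qquad\text{for }0\le\Gamma t\le\Lambda_k-b.\tag{16}$$

No assumption is made on the shape of the ISI density or on the existence of eigenvalues. The proof (Appendix C) discards all ISIs longer than half the observation time. The truncated density has an eigenvalue near $2\pi ir$, and at most one discarded interval fits into the observation time.

### B. Optimal neurons derived from the gamma model

The time range in Theorem 2 cannot be extended by more than a bounded number of damping times. Applying Lemma 1 to a truncated gamma density gives neurons that stop ringing just beyond it (Appendix D).

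**Theorem 3.** *For fixed $k\ge2$ and $M>\mu_k$, as $\varepsilon\to0$,*

$$\inf_{P\in\mathcal P_k(\varepsilon)}T_d=\frac{(3k-2)\ln(1/\varepsilon)+\max(k,3)\ln\ln(1/\varepsilon)+O(1)}{2\pi^2r\varepsilon^2}.\tag{17}$$

The leading coefficient has a simple interpretation. Take $r=1$. Canceling a ringing of amplitude $e^{-\Gamma T}$ within one damping time requires that a fraction $\kappa\sim\Gamma e^{-\Gamma T}$ of the ISIs be pauses of length about $T$. The moment condition allows $\kappa T^k\lesssim\varepsilon^k$. Up to logarithms, $T\sim\varepsilon^{-2}$, so the ringing can be canceled once its amplitude has fallen to about $\varepsilon^{3k-2}$. For $k=2$, the pauses also use up variance that would otherwise contribute to the damping. This accounts for the coefficient 3, rather than 2, of the second term.

### C. Neurons without long pauses

At small CV, finite-time desynchronization requires a very low hazard rate at some large ages (Appendix C 1).

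**Proposition 4.** *Let $C_V\le\varepsilon$ with $\varepsilon$ sufficiently small. Suppose that $\rho(\tau)\ge2\Gamma$ for all $\tau\ge1/\Gamma$ with $S(\tau)>0$. Then there is an eigenvalue*

$$\lambda=r\big[2\pi i-1+P_L(2\pi ir)+O(\varepsilon^{5/2})\big],\qquad-\operatorname{Re}\lambda\le\Gamma\,[1+O(\varepsilon^{1/2})].\tag{18}$$

*In particular, $T_d=\infty$.*

For small $\varepsilon$, the hypothesis holds for every nondecreasing hazard rate. Indeed, Chebyshev's inequality gives $S(2/r)\le\varepsilon^2$, which implies $\rho(\tau)\ge r\ell$ for $\tau\ge2/r$.

## V. Discussion

We have shown that a population of uncoupled renewal neurons at constant input can desynchronize in finite time, however regularly the neurons fire, and we have determined how soon for small CV. Such neurons have only the stationary mode. An eigenmode expansion therefore misses their ringing at every order, although by Theorem 2 the ringing lasts for many periods.

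At the same time, our results support the use of FR models with an effective eigenvalue. In the time range of Theorem 2, the eigenvalue of the truncated ISI density describes the component of the activity at the firing frequency, with a relative error of order $e^{-b}$ as $\varepsilon\to0$ [Eq. (C8)]. This holds whatever the true spectrum is. Proposition 4 gives a condition under which no truncation is needed. It also approximates an eigenvalue by a single Fourier coefficient of the ISI density, which requires no analytic continuation.

### Open questions

First, we have not determined the bounded term in Eq. (17), or shown that it converges. Our constants are not optimized, so the formula gives no numerical value at a given CV. Second, Proposition 4 rules out finite-time desynchronization for nondecreasing hazard rates at small CV, but the largest CV to which this extends is unknown. Third, we have not treated continuously varying input or recurrent coupling. It would be interesting to know whether an FR model based on the truncated density remains accurate in those cases.

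## Appendix A: Proof of Lemma 1

On $[0,T_0]$, we have $V=\sum_{n\ge1}G^{*n}$, that is, $(\delta-G)*(\delta+V)=\delta$. Equation (9) then gives $w=(B-G)*(\delta+V)\ge0$ and $Z=0$ on this interval.

For $t>K$, we have $w=-(\delta-B)*V$, and for $t>2K$, we have $Z=(\delta-G)*(\delta-B)*V$. Note that $T_0\ge2K$. We write $w=w_1+w_2$ and $Z=Z_1+Z_2$ for the contributions of $f$ and $\eta D$, respectively.

*The baseline.* Let $S_B$ be the survival function of $B$. Integration by parts yields, for $t>K$,

$$w_1(t)=\frac\kappa m\int_0^KS_B(x)e^{-\kappa(t-x)}h(t-x)\,dx\ge\kappa e^{-\kappa t}h(t).\tag{A1}$$

For $t>2K$, the function $Z_1=G*w_1-w_1$ is

$$Z_1(t)=\frac\kappa m\int_0^K\!\!\int_0^KS_B(x)B(y)e^{-\kappa(t-x)}\big[h(t-x-y)-h(t-x)\big]dy\,dx\ge0.$$

For $T_0+W\le t\le T$, the bracket equals $y/(4W)$, so that

$$Z_1(t)\ge\frac{\kappa m}{4W}e^{-\kappa t}.\tag{A2}$$

*The oscillation.* Both $w_2$ and $Z_2$ vanish for $t\ge T_0+3W$. Let $T_0<t<T_0+3W$. Because $2\kappa K\le1/10$, we have $|D|\le\bar D:=2de^{-\kappa t}/m$ on $[t-2K,t]$.

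The renewal equation for $A_B$ shows that $(\delta-G)*D=0$ on $(K,\infty)$. Hence $Y:=(\delta-G)*(\eta D)$ satisfies, for $u>K$,

$$Y(u)=\int_0^KG(x)[\eta(u)-\eta(u-x)]D(u-x)\,dx.$$

Thus $Y=0$ on $(K,T_0+W]$, and $|Y|\le2K\bar D/W$ on $[t-K,t]$. Also, $\int(B-G)\le\kappa m\le K/W$. From $w_2=-Y+(B-G)*(\eta D)$, Eq. (12) and $m\le K$, we obtain

$$|w_2(t)|\le3K\bar D/W\le\tfrac14\kappa e^{-\kappa t}.$$

Since $h(t)\ge1/4$, Eq. (A1) gives $w(t)\ge0$.

The function $Z_2=(\delta-B)*Y$ vanishes for $T_0<t\le T_0+W$. For the remaining $t$, we write

$$Z_2=(\delta-G)^{*2}*(\eta D)-(B-G)*Y.\tag{A3}$$

On $(2K,\infty)$, convolution with $(\delta-G)^{*2}$ annihilates both $D(u)$ and $uD(u)$. For the latter, note that one factor $\delta-G$ maps $uD(u)$ to $\int xG(x)D(u-x)\,dx$ for $u>K$, and the second factor annihilates this function.

In the first term of Eq. (A3), we may therefore subtract from $\eta(u)$ its tangent at $t$. The difference is at most $3(t-u)^2/W^2$ in modulus. Since $(\delta-G)^{*2}=\delta-2G+G*G$, the first term is bounded by $(6+12)K^2\bar D/W^2$. The second term is bounded by $2K^2\bar D/W^2$. By Eq. (12),

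$$|Z_2(t)|\le\frac{20K^2\bar D}{W^2}\le\frac{\kappa m}{4W}e^{-\kappa t},$$

and Eq. (A2) gives $Z(t)\ge0$.

*The tail.* By Sec. III A, $\tilde P=G+R$ with $R=\sum_nZ*w^{*n}$ is an ISI density with rate $f(T)\in[e^{-\kappa T}/m,1/m]$. Both $w$ and $Z$ vanish for $t>2T$. Letting $s\to0$ in the Laplace transform of Eq. (9) gives

$$\int w=1-mf(T)\le\kappa T\le\tfrac12.$$

Moreover, $\int Z\le\int R=1-\int G\le\kappa m$. Hence $\int t^jR\le\kappa m\sum_{n\ge0}2^{-n}[2(n+1)T]^j$, which is Eq. (13). ∎

For later use, we note that $Z$ does not vanish identically, because $\int R>0$. Also, Eq. (A1) implies

$$w\ge\kappa/16\qquad\text{on }[T-W,\,T-W/2].\tag{A4}$$

## Appendix B: Proof of Theorem 1

### 1. A perturbation lemma

We need a locally uniform version of the classical contour argument of Refs. [9,10].

**Lemma 2.** *Let $w\ge0$ be bounded with bounded support, let $w_L(-\beta)=1$ for a real $\beta$, and let $\sigma>\beta$. There are $\sigma'\in(\beta,\sigma)$ and $C$ with the following property. Put $\|v\|=\|e^{\sigma't}v\|_1+\|e^{\sigma't}v\|_\infty$. If $\tilde w$ is real and $\|\tilde w-w\|$ is sufficiently small, then for every $\tilde Z$ of finite norm*

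$$\Big|\sum_{n\ge0}\tilde Z*\tilde w^{*n}(t)+\frac{\tilde Z_L(-\tilde\beta)}{\tilde w_L'(-\tilde\beta)}e^{-\tilde\beta t}\Big|\le C\|\tilde Z\|e^{-\sigma't}.\tag{B1}$$

*Here $-\tilde\beta$ is the only root of $\tilde w_L=1$ in $\operatorname{Re}s\ge-\sigma'$. It is real, and $\tilde\beta\to\beta$ as $\|\tilde w-w\|\to0$.*

*Proof.* The function $w_L$ is entire and tends to zero as $|s|\to\infty$ in any right half-plane. It satisfies $|w_L(s)|<1$ for $\operatorname{Re}s\ge-\beta$, $s\ne-\beta$, and $w_L'(-\beta)<0$. We can therefore choose $\sigma'$ such that the simple zero $-\beta$ is the only zero of $1-w_L$ in $\operatorname{Re}s\ge-\sigma'$.

In this half-plane, $|1-w_L|$ is bounded below outside any small disk around $-\beta$, and $|\tilde w_L-w_L|\le\|\tilde w-w\|$. By Rouché's theorem, $1-\tilde w_L$ has exactly one zero there, which lies in the disk. By conjugation symmetry, it is real.

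The term $n=0$ in Eq. (B1) obeys the stated bound. The remaining sum has the transform $\tilde Z_L\tilde w_L/(1-\tilde w_L)$. We shift its inversion contour to $\operatorname{Re}s=-\sigma'$, which is permitted by the Riemann–Lebesgue lemma, and collect the residue at $-\tilde\beta$. On the new contour, the denominator is uniformly bounded below. The integral of $|\tilde Z_L\tilde w_L|$ is at most $2\pi\|\tilde Z\|\|\tilde w\|$ by Plancherel's theorem and the Cauchy–Schwarz inequality. ∎

### 2. Finite-time desynchronization with fixed moments

Choose a bounded set $J$ of positive measure on which $P\ge c_0>0$. The Gram matrix of $1,t,\dots,t^k$ on $J$ is invertible. Hence there are bounded functions $e_0,\dots,e_k$, supported on $J$, with $\int t^ie_j\,dt=\delta_{ij}$ for $0\le i,j\le k$.

For large $K$, we restrict $\min(P,K)$ to $[0,K]$ and restore its moments of orders $0,\dots,k$ by adding a combination of the $e_j$. The coefficients tend to zero as $K\to\infty$. We obtain a bounded ISI density $B$ with $B\ge c_0/2$ on $J$, as close to $P$ as we wish in the distance of the theorem.

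For $\theta\in\mathbb R^k$ in a small closed ball $|\theta|\le\theta_0$, the functions $B_\theta=B+\sum_{j=1}^k\theta_je_j$ are ISI densities close to $B$. Their first $k$ moments differ from those of $P$ by $\theta$. We apply Lemma 2 with $w=B$, $\beta=0$ and $\tilde w=\tilde Z=B_\theta$. If $\theta_0$ is small enough, it shows that the activity of $B_\theta$ converges to its rate exponentially fast, uniformly in $\theta$.

Now take $W=T/10$ and $\kappa=T^{-k-1}$. For large $T$, Eq. (12) holds for all $B_\theta$. Lemma 1 yields densities $P_\theta$ with $T_d\le T$ and

$$\int(1+t^k)|P_\theta-B_\theta|\,dt=O(1/T),$$

uniformly in $\theta$. The activity $V$ in Eq. (11) depends continuously on $\theta$, uniformly on $[0,T]$. The moments of $P_\theta$ are therefore continuous in $\theta$, because they are determined by the Taylor coefficients at $s=0$ of

$$1-(P_\theta)_L(s)=\frac{s}{V(T)+s+s\int_0^Te^{-st}[V(t)-V(T)]\,dt}.$$

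The first $k$ moments of $P_\theta$ thus differ from those of $P$ by $\theta+E(\theta)$, where $E$ is continuous and $|E|\le\theta_0$ for large $T$. Brouwer's fixed-point theorem gives a $\theta$ with $\theta=-E(\theta)$. For this $\theta$, the moments agree, and in particular $V(T)=r$.

Let $w$, $Z$ and $G$ be the functions belonging to $P_\theta$, and define $\beta$ by $w_L(-\beta)=1$. Since $\int w\le1/2$, we have $\beta>0$. Equation (A4) gives $1\ge(\kappa W/32)e^{0.9\beta T}$, so $\beta=O(T^{-1}\ln T)$ uniformly in $\theta$. We fix $T$ so large that $\beta<\sigma$ and $T_0>\Delta$.

### 3. Prescribing the late-time activity

For $T'>T$, define $v=0$ on $[0,T']$ and $v=g$ on $(T'+1,\infty)$. On $(T',T'+1]$, let $v$ be the polynomial of degree at most $k$ for which $\int(t-T')^jv\,dt=0$ for $j=0,\dots,k$. Then $|v(t)|\le Ce^{-\sigma t}$ with $C$ independent of $T'$. In the norm of Lemma 2, it follows that $\|v\|\to0$ as $T'\to\infty$.

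Let $\tilde P$, $\tilde w$ and $\tilde Z$ be given by Eqs. (8) and (9) for the trial activity $V+v$, with $B_\theta$ and $G$ unchanged. Then $\tilde w\to w$ and $\tilde Z\to Z$ in norm. By Eqs. (10) and (B1),

$$\tilde P(t)=\tilde c\,e^{-\tilde\beta t}+O(e^{-\sigma't})\qquad(t>K),\tag{B2}$$

uniformly for large $T'$. Here $\tilde\beta\to\beta\in(0,\sigma')$ and $\tilde c\to-Z_L(-\beta)/w_L'(-\beta)>0$. Hence $\tilde P>0$ on some interval $(t_0,\infty)$ that does not depend on $T'$.

On $[0,T']$, we have $\tilde P=P_\theta\ge0$, because Eq. (8) is causal. Thus $\tilde P$ is an ISI density for large $T'$, and its activity equals $r+g$ for $t>T'+1$. It vanishes on $[0,\Delta]$ if $P$ does. The uniform exponential bound in Eq. (B2) shows that $\int(1+t^k)|\tilde P-P_\theta|\,dt\to0$. Finally,

$$\tilde P_L-(P_\theta)_L=v_L\,[1-\tilde P_L]\,[1-(P_\theta)_L]=O(s^{k+1})\qquad(s\to0),$$

so the first $k$ moments are unchanged. ∎

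## Appendix C: Proof of Theorem 2 and Proposition 4

We set $r=1$. Constants depend at most on $k$ and $M$, and on $n$ in bounds involving an arbitrary power $n$. They do not depend on $b$. We take $\varepsilon$ small after $b$ has been fixed.

### 1. The eigenvalue of the truncated density

Let $C_V\le\varepsilon$ and $1/\Gamma\le N\le\infty$. Write $P=P_0+P_1$, where $P_0$ is the restriction of $P$ to $[0,N]$, and assume that

$$\int_{1/\Gamma}^Nt\,e^{3\Gamma t/2}P(t)\,dt\le\varepsilon^{1/2}.\tag{C1}$$

Put $q=\int P_1$ and $\vartheta=\varepsilon^{-2}\int(t-1)^2P_1\,dt\in[0,1]$. Chebyshev's inequality gives $q\le S(1/\Gamma)=O(\varepsilon^6)$. We write $s=2\pi i+z$ and study $\Phi(z)=1-(P_0)_L(s)$ on the rectangle

$$\Omega=\{-\tfrac32\Gamma\le\operatorname{Re}z\le\Gamma,\ |\operatorname{Im}z|\le\tfrac14\}.$$

For $z\in\Omega$ and $t\le1/\Gamma$, we have $|te^{-st}-e^{-s}|\le C|t-1|$. Together with $\langle|X-1|\rangle\le\varepsilon$ and Eq. (C1), this gives

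$$\Phi'(z)=e^{-z}+O(\varepsilon^{1/2}),\qquad|\Phi'(z)-1|\le\tfrac12\qquad(z\in\Omega).\tag{C2}$$

Next, $\Phi(0)=q+\int(1-e^{-2\pi i(t-1)})P_0\,dt$, so that $0\le\operatorname{Re}\Phi(0)\le q+(1-\vartheta)\Gamma$. Also, $\Phi(0)$ differs from $1-P_L(2\pi i)$ by at most $q$, and $|1-P_L(2\pi i)|\le\Gamma$ because $X-1$ is centered.

The disk $|z+\Phi(0)|\le\Gamma/4$ therefore lies in $\Omega$. On this disk, Eq. (C2) gives $\Phi(z)=\Phi(0)+z+O(\varepsilon^{5/2})$. Rouché's theorem yields a zero $z_0=-\Phi(0)+O(\varepsilon^{5/2})$. With $\lambda=2\pi i+z_0$ and $\gamma=-\operatorname{Re}\lambda$, we have

$$0\le\gamma\le(1-\vartheta)\Gamma+O(\varepsilon^{5/2}),\qquad|z_0|\le1.1\,\Gamma.\tag{C3}$$

The first inequality holds because $|(P_0)_L(s)|<1$ for $\operatorname{Re}s>0$. Integrating Eq. (C2) from $z_0$ to $z$ gives, on $\Omega$,

$$|\Phi(z)|\ge\tfrac12|z-z_0|,\qquad\Phi(z)=(z-z_0)\big[1+O(|z-z_0|+\varepsilon^{1/2})\big].\tag{C4}$$

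Under the hypothesis of Proposition 4, the remaining ISI after age $1/\Gamma$ is stochastically dominated by an exponential variable of rate $2\Gamma$. For $N=\infty$, the integral in Eq. (C1) is then at most $CS(1/\Gamma)/\Gamma=O(\varepsilon^4)$. Hence $\lambda$ is an eigenvalue of $P$ itself, which proves Proposition 4. ∎

### 2. Filtering the activity at the firing frequency

Let $P\in\mathcal P_k(\varepsilon)$, $b\ge0$, $H=(\Lambda_k-b)/\Gamma$ and $N=H/2$. For small $\varepsilon$, we have $\ell\le\Gamma H\le3k\ell$. The integral in Eq. (C1) is at most

$$Ce^{3\Lambda_k/4}\varepsilon^k\Gamma^{k-1}\le C\varepsilon^{(3k-2)/4}\ell^{\max(k,3)},$$

so Eq. (C1) holds. By Eq. (C3),

$$e^{-\gamma t}\ge[1-o(1)]e^{-\Gamma t}\ge\varepsilon^{3k}\qquad(0\le t\le H).\tag{C5}$$

Fix a smooth function $\chi\ge0$ with support in $[0,1]$ and unit integral, and define the filter $\varphi(t)=\varepsilon\chi(\varepsilon t)e^{2\pi it}$. Its transform is $\varphi_L(s)=\chi_L(z/\varepsilon)$. For $|\operatorname{Re}z|\le\varepsilon$, this is bounded by $C_n(1+|z|/\varepsilon)^{-n}$ for every $n$. With $U_0=\sum_{n\ge0}P_0^{*n}$, put

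$$a_j(t)=\varphi*U_0^{*j}(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/H}\frac{\chi_L(z/\varepsilon)\,e^{st}}{\Phi(z)^j}\,dz,\qquad j=1,2.$$

On this line, $|\Phi|\ge1-P_L(1/H)\ge1/(2H)$ and $|z-z_0|\ge1/H$.

We move the segment $|\operatorname{Im}z|\le1/4$ to the left side of $\Omega$ and join it to the rest of the line by two horizontal segments. For $0\le t\le H$, all parts with $|\operatorname{Im}z|\ge1/4$ contribute $O(\varepsilon^n)$ for every $n$, by the decay of $\chi_L$. By Eq. (C5), this is negligible compared with $e^{-\gamma t}$. On the left side of $\Omega$, we have $|e^{st}|\le e^{-\gamma t}$ and $|z-z_0|\ge c\,(\Gamma+|\operatorname{Im}z|)$ for a constant $c>0$.

For $j=1$, before moving the contour, we write $1/\Phi=c_1/(z-z_0)+\Psi(z)$ with $c_1=1/\Phi'(z_0)=1+o(1)$. For $t\ge1/\varepsilon$, the first term contributes exactly $c_1\chi_L(z_0/\varepsilon)e^{\lambda t}$, where $\chi_L(z_0/\varepsilon)=1+O(\varepsilon)$. The function $\Psi$ is analytic on $\Omega$, and Eq. (C4) gives $|\Psi|\le C+C\varepsilon^{1/2}/|z-z_0|$. Its contribution from the left side is at most $C(\varepsilon+\varepsilon^{1/2}\ell)e^{-\gamma t}$. Thus, uniformly in $P$ and $t$,

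$$a_1(t)=[1+o(1)]\,e^{\lambda t}\qquad(1/\varepsilon\le t\le H).\tag{C6}$$

For $j=2$, the left side contributes at most $Ce^{-\gamma t}/\Gamma$. We bound the residue at $z_0$ by integrating over the circle $|z-z_0|=1/(t+4/\Gamma)$, which lies in $\Omega$, and using Eq. (C4). This gives

$$|a_2(t)|\le C\,(t+1/\Gamma)\,e^{-\gamma t}\qquad(0\le t\le H).\tag{C7}$$

### 3. The contribution of one long interval

Since $P_1*P_1$ vanishes on $[0,H]$, we have $\delta+A=U_0+U_0*P_1*U_0$ on this interval. The filtered activity $a=\varphi*(\delta+A)$ is therefore $a_1+P_1*a_2$. By Eqs. (C7) and (C3), for $t\le H$,

$$e^{\gamma t}|P_1*a_2(t)|\le C\int_{H/2}^HP(y)\Big(H-y+\frac1\Gamma\Big)e^{(1-\vartheta/2)\Gamma y}dy\le\frac{Cq}\Gamma\,e^{(1-\vartheta/2)\Gamma H}.$$

The last step uses $1-\vartheta/2\ge1/2$. We distinguish two cases.

- For $k\ge3$, Markov's inequality gives $q\le C\varepsilon^kH^{-k}\le C\varepsilon^{3k}\ell^{-k}$, while $e^{\Gamma H}=e^{-b}\varepsilon^{2-3k}\ell^k$.
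- For $k=2$, we have $q\le C\vartheta\varepsilon^2H^{-2}\le C\vartheta\varepsilon^6\ell^{-2}$ and $\vartheta e^{-\vartheta\Gamma H/2}\le1/\ell$, while $e^{\Gamma H}=e^{-b}\varepsilon^{-4}\ell^3$.

In both cases, the right-hand side is at most $Ce^{-b}$. With Eq. (C6),

$$|a(t)e^{-\lambda t}-1|\le Ce^{-b}+o(1)\qquad(1/\varepsilon\le t\le H).\tag{C8}$$

We now fix $b$ large. Since $\Gamma/\varepsilon\to0$, Eqs. (C5) and (C8) give $|a(t+1/\varepsilon)|\ge0.8\,e^{-\Gamma t}$ for $0\le t\le H-1/\varepsilon$. On the other hand,

$$a(t+1/\varepsilon)=\int_0^{1/\varepsilon}\varphi(x)\,[A(t+1/\varepsilon-x)-1]\,dx+\varphi_L(0),$$

where $\varphi_L(0)=O(\varepsilon^n)$ for every $n$. Let $\Sigma$ be the supremum in Eq. (16), and let $\omega$ be the argument of $a(t+1/\varepsilon)$. Multiplying by $e^{-i\omega}$ and taking real parts gives

$$0.8\,e^{-\Gamma t}\le\Sigma\int\varepsilon\chi(\varepsilon x)\,|\cos(2\pi x-\omega)|\,dx+O(\varepsilon^n).$$

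The integral tends to $2/\pi<0.7$, uniformly in $\omega$, and the last term is negligible by Eq. (C5). Hence $\Sigma\ge e^{-\Gamma t}$. Replacing $b$ by $b+1$ accounts for the shift by $1/\varepsilon$ and proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

Theorem 2 gives $\Gamma T_d\ge\Lambda_k-O(1)$ for all $P\in\mathcal P_k(\varepsilon)$. It remains to construct a neuron that attains this bound. We keep the conventions of Appendix C.

*The gamma model.* Let $Q$ be the gamma density with mean 1 and integer shape parameter $\alpha=\lceil\varepsilon^{-2}(1+1/\ell)\rceil$. Summing its convolution powers gives the familiar finite expansion (cf. Ref. [4])

$$A_Q(t)=\sum_{n=0}^{\alpha-1}\zeta^ne^{\alpha(\zeta^n-1)t},\qquad\zeta=e^{2\pi i/\alpha}.$$

In particular, $Q\le A_Q\le\alpha$. The damping rates $\gamma_n=2\alpha\sin^2(\pi n/\alpha)$ satisfy $\gamma_1\le2\pi^2/\alpha$ and $\gamma_n=\gamma_{\alpha-n}\ge8n^2/\alpha$ for $n\le\alpha/2$. Hence, for $t\ge\alpha$,

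$$|A_Q(t)-1|\le2e^{-\gamma_1t}\Big[1+\sum_{n\ge2}e^{2\pi^2-8n^2}\Big]\le3e^{-\gamma_1t}.\tag{D1}$$

*Truncation.* Let $B$ be $Q$ conditioned on $[0,2]$. By Chernoff's bound, the discarded mass is $\xi\le(2/e)^\alpha$. We have $\int|B-Q|=2\xi$, and the mean of $B$ is $m=1+O(\xi^{1/2})$.

By Wald's identity, the measure $\delta+A_B$ gives mass at most $4/m$ to any interval of length 2. Thus $A_B=B*(\delta+A_B)\le C\alpha$. We also have $Q(t)\le\xi$ for $t\ge3$, since $Q$ decreases beyond 1. The identity $A_B-A_Q=(\delta+A_B)*(B-Q)*(\delta+A_Q)$ now gives

$$|A_B(t)-A_Q(t)|\le C\alpha^4\xi\qquad(3\le t\le\alpha^2).\tag{D2}$$

This is smaller than any power of $\varepsilon$.

*The cutoff.* Take $K=2$, $W=\alpha$ and $T=(\Lambda_k+b)/\Gamma$, with $b\ge0$ to be chosen. For small $\varepsilon$, we have $6\alpha\le T\le k\ell/\varepsilon^2\le\alpha^2$ and $\gamma_1\ge\Gamma(1-2/\ell)$. Therefore $\gamma_1T\ge\Lambda_k+b-6k$. Since $\gamma_1W\le2\pi^2$, Eqs. (D1) and (D2) give $d\le Ce^{-\Lambda_k-b}$. Condition (12) thus holds for

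$$\kappa=C'\varepsilon^2e^{-\Lambda_k-b}=C'e^{-b}\varepsilon^{3k}\ell^{-\max(k,3)},$$

with a constant $C'$ that does not depend on $b$. This choice satisfies

$$\kappa T=O(\varepsilon^4),\qquad\kappa T^2\le Ce^{-b}\varepsilon^2/\ell,\qquad\kappa T^k\le Ce^{-b}\varepsilon^k.\tag{D3}$$

Lemma 1 provides an ISI density $\tilde P$ with $T_d\le T$, mean $1+O(\varepsilon^4)$, and $e^{-2\kappa}B\le\tilde P\le B+R$.

*The moments.* The gamma density has variance $1/\alpha$, and its standardized absolute moments converge to those of the normal distribution as $\alpha\to\infty$. Equations (13) and (D3) give

$$[1-o(1)]\,\varepsilon^2\le\int(t-1)^2\tilde P\,dt\le\frac1{\alpha(1-\xi)}+\frac{Ce^{-b}\varepsilon^2}\ell,$$

$$\int|t-1|^k\tilde P\,dt\le\big[\mu_k+Ce^{-b}+o(1)\big]\varepsilon^k.$$

We fix $b$ so large that $Ce^{-b}<\min(1/4,\,M-\mu_k)$. The upper bound in the first line is then at most $\varepsilon^2[1-1/(2\ell)]$ for small $\varepsilon$.

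Because the mean is $1+O(\varepsilon^4)$, it follows that $C_V\le\varepsilon$ and $C_V/\varepsilon\to1$. By Minkowski's inequality, the second condition in Eq. (14) holds as well. Rescaling time to unit mean gives a member of $\mathcal P_k(\varepsilon)$ with $\Gamma T_d\le\Lambda_k+b+1$. ∎

## References

[1] B. W. Knight, Neural Comput. **12**, 473 (2000).

[2] M. Mattia and P. Del Giudice, Phys. Rev. E **66**, 051917 (2002).

[3] E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol. **9**, e1003301 (2013).

[4] B. Pietras, N. Gallice, and T. Schwalger, *Low-dimensional firing-rate dynamics for populations of renewal-type spiking neurons*, Phys. Rev. E **102**, 022407 (2020); arXiv:2003.06038.

[5] G. V. Vinci and M. Mattia, *A "Rosetta stone" for the population dynamics of spiking neuron networks*, arXiv:2111.03621.

[6] L. Falorsi, G. V. Vinci, and M. Mattia, *Spectral theory for population density dynamics of spiking neurons with refractoriness*, arXiv:2607.20699.

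[7] A. J. Coale, *The Growth and Structure of Human Populations* (Princeton University Press, Princeton, 1972).

[8] W. Feller, *On the integral equation of renewal theory*, Ann. Math. Stat. **12**, 243 (1941).

[9] M. R. Leadbetter, *Bounds on the error in the linear approximation to the renewal function*, Biometrika **51**, 355 (1964).

[10] C. Stone, *On moment generating functions and renewal theory*, Ann. Math. Stat. **36**, 1298 (1965).

[11] I. Brosh and Y. Gerchak, *Markov chains with finite convergence time*, Stochastic Process. Appl. **7**, 247 (1978).

[12] O. Costin and J. L. Lebowitz, *On the construction of particle distributions with specified single and pair densities*, J. Phys. Chem. B **108**, 19614 (2004); arXiv:cond-mat/0405519.

[13] T. Kaluza, *Über die Koeffizienten reziproker Potenzreihen*, Math. Z. **28**, 161 (1928).

[14] M. Zamparo, *Renewal model for dependent binary sequences*, arXiv:2108.11293.

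[15] R. R. Bahadur and L. J. Savage, Ann. Math. Stat. **27**, 1115 (1956).
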